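\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{A Bochner theorem for infinitely-wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the positive-definite kernels that come from an infinitely wide neural network with one hidden layer, when neither the distribution of the weights nor the activation functions are prescribed. A continuous positive-definite kernel on $\rb^d$ with $k(x,x)=o(\|x\|_2^4)$ has such a random feature expansion if and only if the matrix of mixed derivatives $\partial^2 k/\partial x_i\partial y_j$ is symmetric. The growth condition is sharp for all $d\geqslant 3$. For $d=2$ it is not needed, and the result holds on all convex domains. We also give a criterion on convex domains in all dimensions, and one for the associated function spaces. For powers of the rectified linear unit, we show that, modulo polynomials, two linear equations characterize the achievable kernels, and that the kernel determines the distribution of the weights.
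\end{abstract}

\section{Introduction}

Random features replace a kernel method by a linear model with explicit features, and the most common ones are neurons, that is, functions of a single linear projection of the input. A network with $m$ such neurons, whose output weights are penalized by their squared $\ell_2$-norm, is a kernel method. When the neurons are independent and identically distributed and $m$ grows, its kernel converges to
\begin{equation}
\label{eq:intro}
k(x,y)=\E\big[\sigma(w^\top x+b)\,\sigma(w^\top y+b)\big],
\end{equation}
which is also the covariance of the limiting Gaussian process~\cite{neal,rahimi}.

Many works start from a network and compute its kernel~\cite{leroux,cho}. In particular, Bach~\cite{bach} showed that for $\sigma(u)=(u_+)^\alpha$, with uniform directions and biases, the kernel on a ball is a multivariate spline plus a polynomial. His proof writes the kernel as an average of one-dimensional kernels over directions. For $\alpha=0$, the same average gives a second expansion, with Fourier features.

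In this paper, we study the converse question: \emph{given a kernel, is it an infinitely wide network, and which one?} Answers are known for special families:
\begin{itemize}
\item Translation-invariant kernels on $\rb^d$ have an expansion with cosines, by Bochner's theorem~\cite{rahimi}. In geostatistics, their reduction to one-dimensional kernels is the turning bands method~\cite{matheron}.
\item Dot-product kernels which are positive-definite on spheres of all dimensions are obtained on these spheres from Gaussian weights and a suitable activation function~\cite{daniely,simon}.
\item For the step activation, \eq{intro} leads to a Crofton formula for a distance, and the question belongs to Hilbert's fourth problem. See~\cite{pogorelov,ambartzumian} for the plane, \cite{alexander} for higher dimensions, and~\cite{mori} for infinitely divisible random fields without a Gaussian part.
\end{itemize}
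Another line of work fixes the activation and describes the \emph{functions} that a network can represent~\cite{ongie,parhi,hetian}. We are not aware of a criterion for general kernels. Ours is the system
\begin{equation}
\label{eq:john}
\frac{\partial^2 k}{\partial x_i\,\partial y_j}=\frac{\partial^2 k}{\partial x_j\,\partial y_i},\qquad i,j\in\{1,\dots,d\},
\end{equation}
understood in the sense of distributions. These are John's equations, which describe the range of the X-ray transform in integral geometry~\cite{john}. They are easily seen to be necessary. The difficulty is to obtain from them a \emph{non-negative} distribution of neurons. Our contributions are as follows:
\begin{itemize}
\item We show that a continuous positive-definite kernel on $\rb^d$ with $k(x,x)=o(\|x\|_2^4)$ is an infinitely wide network, with activations that may differ between neurons, if and only if it satisfies \eq{john} (Prop.~\ref{prop:bochner}, our main result). No invariance or differentiability is assumed. The contribution of each set of directions is unique up to a polynomial.
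\item We show that the growth condition is sharp for all $d\geqslant3$ (Prop.~\ref{prop:sharp}), while for $d=2$, \eq{john} is sufficient on every convex domain (Prop.~\ref{prop:plane}). For convex domains in any dimension, we obtain a characterization by a sequence of such conditions (Prop.~\ref{prop:convex}). For bounded kernels on $\rb^d$, we also characterize the function spaces of networks (Prop.~\ref{prop:spaces}).
\item For $\sigma(u)=(u_+)^\alpha$, we characterize the achievable kernels modulo polynomials, on all convex domains and in all dimensions, and we recover the weights from the kernel (Prop.~\ref{prop:relu}). It follows that the two normalizations considered in~\cite{bach}, together with a hyperbolic one, are essentially the only ones which locally lead to splines (Prop.~\ref{prop:three}).
\end{itemize}

\section{From one-hidden-layer networks to John's equations}
\label{sec:setup}

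Throughout, $\Omega\subset\rb^d$ is a non-empty open convex set, possibly $\rb^d$, and $\cD(\Omega)$ is the space of smooth functions with compact support in $\Omega$. All kernels are real-valued, symmetric and continuous on $\Omega\times\Omega$.

We call $k$ a \emph{network kernel} if there exist a probability space $(\cV,\tau)$, a measurable map $v\mapsto w_v$ to the unit sphere $\Sp$, and a measurable function $(v,u)\mapsto\sigma_v(u)$ from $\cV\times\rb$ to $\rb$, such that
\begin{equation}
\label{eq:def}
\forall x,y\in\Omega,\quad k(x,y)=\E_v\big[\sigma_v(w_v^\top x)\,\sigma_v(w_v^\top y)\big].
\end{equation}
The bias and the norm of the weights are included in $\sigma_v$, so this covers \eq{intro}. Network kernels are positive-definite, and a finite sum of them is again one.

\paragraph{Feature maps.}
A feature map of a positive-definite kernel $k$ is a map $\Psi$ from $\Omega$ to a real Hilbert space $\cK$ with $k(x,y)=\langle\Psi(x),\Psi(y)\rangle$. It is automatically continuous. To differentiate it, we use test functions and write
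$$\Psi[\varphi]=\int_\Omega\varphi(x)\Psi(x)\,dx,\qquad\varphi\in\cD(\Omega).$$
We denote by $\cH$ the reproducing kernel Hilbert space (RKHS) of $k$, which is separable, and by $\Phi(x)=k(\cdot,x)$ its canonical feature map. Thus $\langle f,\Phi[\varphi]\rangle=\int f\varphi$ for $f\in\cH$. The closed span of any feature map is isometric to $\cH$.

\eq{john} says that $\langle\Phi[\partial_i\varphi],\Phi[\partial_j\psi]\rangle$ is symmetric in $(i,j)$ for all $\varphi,\psi$. Applying this to derivatives of $\varphi$ and $\psi$, we see that $\langle\Phi[\partial_{i_1}\cdots\partial_{i_p}\varphi],\Phi[\partial_{j_1}\cdots\partial_{j_q}\psi]\rangle$ is then symmetric in all $p+q$ indices. Equivalently, for homogeneous polynomials $P$ and $Q$ of given degrees $p$ and $q$,
\begin{equation}
\label{eq:exchange}
\big\langle\Phi[P(\nabla)\varphi],\Phi[Q(\nabla)\psi]\big\rangle\ \mbox{ is a linear function of the product } PQ.
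\end{equation}

\paragraph{A necessary condition.}
Given \eq{def}, let $\Psi(x)\in L_2(\tau)$ be the function $v\mapsto\sigma_v(w_v^\top x)$. By Fubini's theorem, almost every neuron is locally square-integrable in $x$, and its distributional derivatives vanish in directions orthogonal to $w=w_v$. Hence
\begin{equation}
\label{eq:ridge}
w_i\,\Psi[\partial_l\varphi]=w_l\,\Psi[\partial_i\varphi].
\end{equation}
This gives $\Psi[\partial_i\varphi]=w_is_\varphi$, with $s_\varphi=\sum_lw_l\Psi[\partial_l\varphi]$. Therefore $\langle\Psi[\partial_i\varphi],\Psi[\partial_j\psi]\rangle=\E[w_iw_js_\varphi s_\psi]$, and every network kernel satisfies \eq{john}.

\paragraph{Examples.}
Any sum of functions of the form $h(sx+ty)$, with $s,t\in\rb$, satisfies \eq{john}. This includes translation-invariant kernels. For a rotation-invariant kernel $k=F(a,b,c)$, with $a=\|x\|_2^2$, $b=\|y\|_2^2$ and $c=x^\top y$, we have, wherever $F$ is smooth,
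\begin{equation}
\label{eq:wave}
\frac{\partial^2 k}{\partial x_i\partial y_j}-\frac{\partial^2 k}{\partial x_j\partial y_i}=\Big(4\frac{\partial^2F}{\partial a\,\partial b}-\frac{\partial^2F}{\partial c^2}\Big)(x_iy_j-x_jy_i),
\end{equation}
so the system becomes a single wave equation. Bias-free ReLU networks with Gaussian weights and at least two hidden layers violate it on every open set when $d\geqslant 2$ (see Appendix~\ref{app:deep}). Their kernels can thus be reproduced with one hidden layer on the sphere~\cite{simon}, but not on a ball.

\paragraph{Direction operators.}
For the converse, we need to construct the direction $w$ from the kernel alone. We will construct the operators of multiplication by $w_iw_j$. We say that bounded self-adjoint operators $M_{ij}=M_{ji}$ on a real Hilbert space are \emph{direction operators} if
\begin{equation}
\label{eq:dir}
\sum_{i=1}^dM_{ii}=I,\qquad\mbox{and }M_{ij}M_{lp}\mbox{ is symmetric in its four indices.}
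\end{equation}
They then commute, and they are contractions because $\sum_{i,j}M_{ij}^2=I$. The following lemma is a consequence of the spectral theorem (see proof in Appendix~\ref{app:lemma}).

\begin{lemma}
\label{lem:dir}
A positive-definite kernel is a network kernel if and only if it has a feature map $\Psi$ into a space with direction operators such that, for all $i,j,l$ and $\varphi\in\cD(\Omega)$,
\begin{equation}
\label{eq:link}
M_{ij}\Psi[\partial_l\varphi]=M_{lj}\Psi[\partial_i\varphi].
\end{equation}
\end{lemma}

Using \eq{link} twice, we also get
\begin{equation}
\label{eq:second}
M_{ij}\Psi[\Delta\varphi]=\sum_lM_{lj}\Psi[\partial_i\partial_l\varphi]=\sum_lM_{ll}\Psi[\partial_i\partial_j\varphi]=\Psi[\partial_i\partial_j\varphi].
\end{equation}

\section{Kernels in the plane ($d=2$)}

For $d=1$, every positive-definite kernel is a network kernel, so the first case of interest is $d=2$. A direction is then a single angle, and one unitary operator is enough. We obtain it by extending an isometry, as in the method of Krein and Berezanskii for representing positive-definite kernels~\cite[Chapter VIII]{berezanskii}.

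\begin{proposition}[Characterization for $d=2$]
\label{prop:plane}
A positive-definite kernel on an open convex set $\Omega\subset\rb^2$ is a network kernel if and only if it satisfies \eq{john}.
\end{proposition}

\begin{proof}
Assume \eq{john}. We work in the complexification $\cH_{\mathbb C}$, with complex test functions. Let $a_\varphi=\Phi[\partial_1\varphi]$ and $b_\varphi=\Phi[\partial_2\varphi]$. \eq{john} gives $\langle a_\varphi,b_\varphi\rangle=\langle b_\varphi,a_\varphi\rangle$, and thus $\|a_\varphi-\mathrm{i}b_\varphi\|=\|a_\varphi+\mathrm{i}b_\varphi\|$. The map $a_\varphi-\mathrm{i}b_\varphi\mapsto a_\varphi+\mathrm{i}b_\varphi$ is therefore a well-defined linear isometry between two subspaces of $\cH_{\mathbb C}$.

In $\cK=\cH_{\mathbb C}\oplus\ell_2$, both subspaces have separable infinite-dimensional orthogonal complements, so the isometry extends to a unitary operator. We write it as $e^{2\mathrm{i}\Theta}$, with $\Theta$ bounded and self-adjoint. Then $e^{\mathrm{i}\Theta}(a_\varphi-\mathrm{i}b_\varphi)=e^{-\mathrm{i}\Theta}(a_\varphi+\mathrm{i}b_\varphi)$, that is,
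$$(\sin\Theta)\,\Phi[\partial_1\varphi]=(\cos\Theta)\,\Phi[\partial_2\varphi].$$
With $W_1=\cos\Theta$ and $W_2=\sin\Theta$, Lemma~\ref{lem:dir} applies to $M_{ij}=W_iW_j$ on $\cK$, seen as a real Hilbert space.
\end{proof}

\paragraph{Comparison with Fourier features.}
The same proof applies to Hermitian kernels, with complex-valued activations. Rudin~\cite{rudin} showed that some translation-invariant positive-definite kernels on a square have no translation-invariant positive-definite extension to $\rb^2$. These kernels have no random Fourier features, but they are still infinitely wide networks.

\section{Kernels in all dimensions ($d\geqslant1$)}

For $d\geqslant3$, several commuting operators are needed, and they cannot be obtained by separate extensions. \eq{second} prescribes them on part of the RKHS. We first show that only polyharmonic functions can prevent the construction.

\subsection{Splitting off the polyharmonic functions}

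For $m\geqslant1$, let $\cH_m$ be the closure of $\{\Phi[\Delta^m\varphi],\ \varphi\in\cD(\Omega)\}$. Its orthogonal complement is $\{f\in\cH,\ \Delta^mf=0\}$. The spaces $\cH_m$ decrease with $m$, and we define
$$\cH_\infty=\bigcap_{m\geqslant1}\cH_m,\qquad\cP=\cH_\infty^\perp.$$
Thus $\cP$ is the closure of the set of polyharmonic functions in $\cH$. With $\Pi$ the orthogonal projection onto $\cH_\infty$, we have $k=k_\infty+k_\cP$, where $k_\infty$ and $k_\cP$ have feature maps $\Pi\Phi$ and $(I-\Pi)\Phi$. The construction is modeled on the Wold decomposition of a time series.

\begin{proposition}[Decomposition]
\label{prop:decomp}
Let $k$ be a positive-definite kernel on $\Omega$ satisfying \eq{john}. Then:
\begin{itemize}
\item[(a)] $k_\infty$ is a network kernel.
\item[(b)] $k$ is a network kernel if and only if $k_\cP$ is.
\item[(c)] For each Borel set $A=-A\subset\Sp$, there is a kernel $k_{\infty,A}$, depending only on $k$ and $A$, such that every expansion of $k$ as in \eq{def} satisfies
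$$\E_v\big[1_{w_v\in A}\,\sigma_v(w_v^\top x)\sigma_v(w_v^\top y)\big]=k_{\infty,A}(x,y)+r_A(x,y),$$
where both $r_A$ and $k_\cP-r_A$ are positive-definite.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $\sum_{i,j}(\xi_i\xi_j)^2=\|\xi\|_2^4$, \eq{exchange} gives
$$\sum_{i,j=1}^d\|\Phi[\partial_i\partial_j\varphi]\|^2=\|\Phi[\Delta\varphi]\|^2.$$
There are therefore well-defined contractions $W_{ij}:\cH_1\to\cH$ such that $W_{ij}\Phi[\Delta\varphi]=\Phi[\partial_i\partial_j\varphi]$. Since $W_{ij}\Phi[\Delta^{m+1}\varphi]=\Phi[\Delta^m\partial_i\partial_j\varphi]$, they map $\cH_{m+1}$ into $\cH_m$, and hence $\cH_\infty$ into itself.

The following identities are checked on dense subspaces and extend by continuity. On $\cH_1$, we have $W_{ij}=W_{ji}$ and $\sum_iW_{ii}=I$. On $\cH_2$, the product $W_{ij}W_{lp}$ is symmetric in its four indices, because it maps $\Phi[\Delta^2\varphi]$ to $\Phi[\partial_i\partial_j\partial_l\partial_p\varphi]$. Finally, for $f,g\in\cH_1$ and \emph{all} $\varphi\in\cD(\Omega)$, \eq{exchange} gives
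$$\langle W_{ij}f,g\rangle=\langle f,W_{ij}g\rangle,\qquad\langle W_{ij}f,\Phi[\partial_l\varphi]\rangle=\langle W_{lj}f,\Phi[\partial_i\varphi]\rangle.$$
The restrictions of the $W_{ij}$ to $\cH_\infty$ are thus direction operators. For $f\in\cH_\infty$, the last identity becomes
$$\langle f,W_{ij}\Pi\Phi[\partial_l\varphi]\rangle=\langle f,W_{lj}\Pi\Phi[\partial_i\varphi]\rangle.$$
This is \eq{link} for the feature map $\Pi\Phi$, and Lemma~\ref{lem:dir} applies.

(b) If $k_\cP$ is a network kernel, then so is the sum $k$. Conversely, consider an expansion of $k$. We identify $\cH$ with a subspace of $L_2(\tau)$, and let $M_{ij}$ be the multiplication by $w_iw_j$. By \eq{second}, $M_{ij}=W_{ij}$ on $\cH_1$, so $\cH_\infty$ is invariant under the self-adjoint operators $M_{ij}$. They therefore commute with the projection $\Pi$ of $L_2(\tau)$ onto $\cH_\infty$. Applying $I-\Pi$ to \eq{link} shows that Lemma~\ref{lem:dir} applies to $(I-\Pi)\Phi$.

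(c) The multiplication by $1_{w\in A}$ is a joint spectral projection of the $M_{ij}$. It thus commutes with $\Pi$, and on $\cH_\infty$ it equals the corresponding spectral projection $E_A$ of the $W_{ij}$, which only depends on $k$ and $A$. We take $k_{\infty,A}(x,y)=\langle E_A\Pi\Phi(x),\Pi\Phi(y)\rangle$ and $r_A(x,y)=\langle1_{w\in A}(I-\Pi)\Phi(x),(I-\Pi)\Phi(y)\rangle$.
\end{proof}

In particular, if $\cH$ contains no non-zero polyharmonic function, then \eq{john} is sufficient on any convex domain, and all expansions give the same kernel on each symmetric set of directions.

\subsection{Kernels on $\rb^d$}

On the whole space, Liouville's theorem identifies $\cP$, which leads to our main result.

\begin{proposition}[Bochner theorem for neural networks]
\label{prop:bochner}
Let $k$ be a kernel on $\rb^d$ such that $k(x,x)=o(\|x\|_2^4)$ at infinity. Then $k$ is a network kernel if and only if it is positive-definite and satisfies \eq{john}.

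More generally, let $k$ be positive-definite, satisfy \eq{john}, and be such that $k(x,x)=o(\|x\|_2^{2n+2})$ for some $n\in\mathbb N$. Then $k_\cP$ is a polynomial of degree at most $n$ in each of $x$ and $y$, and there is a polynomial network kernel $k^{({\rm pol})}$, with the same bound on the degree, such that $k+k^{({\rm pol})}$ is a network kernel.
\end{proposition}

\begin{proof}
Necessity was shown in Section~\ref{sec:setup}. Under the general assumption, every $f\in\cH$ satisfies $|f(x)|\leqslant\|f\|\,k(x,x)^{1/2}=o(\|x\|_2^{n+1})$, and is thus a tempered distribution. If $\Delta^mf=0$, its Fourier transform is supported at the origin, so $f$ is a polynomial, whose degree is at most $n$. Hence $\cP$ consists of such polynomials, and $k_\cP(x,y)=\sum_af_a(x)f_a(y)$ for a finite orthonormal basis $(f_a)$ of $\cP$.

For $n=1$, each $f_a$ is affine, and is therefore a neuron. Thus $k_\cP$ is a network kernel, and the first statement follows from Prop.~\ref{prop:decomp}.

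For general $n$, the polynomial $k_\cP=k-k_\infty$ satisfies \eq{john}. Its part of degree $p$ in $x$ and $q$ in $y$ is then given by a fully symmetric tensor of order $p+q$, and is thus a linear combination of terms $(w^\top x)^p(w^\top y)^q$. After symmetrizing in $(x,y)$, we get a finite sum $k_\cP(x,y)=\sum_a\kappa_a(w_a^\top x,w_a^\top y)$, where the polynomials $\kappa_a$ have symmetric coefficient matrices. Splitting these matrices into positive and negative parts gives $k_\cP=k_+-k_-$, with two polynomial network kernels. We conclude with $k+k_-=k_\infty+k_+$.
\end{proof}

The first statement covers all bounded kernels, as well as the quadratic growth produced by Lipschitz-continuous activations. The second one shows that, for any polynomial growth, a polynomial correction is the only one ever needed. By Prop.~\ref{prop:decomp}(b), deciding whether it is needed is a finite-dimensional question about $k_\cP$.

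\paragraph{Sharpness.}
The correction can be needed as soon as the growth is quartic, because non-negative polynomials are not always sums of squares. Our example is dual to the quartic form of Choi and Lam~\cite{choilam}.

\begin{proposition}[Counterexample for $d\geqslant3$]
\label{prop:sharp}
Let $d\geqslant3$ and $k(x,y)=\Psi(x)^\top\Psi(y)$, where
$$\Psi(x)=\Big(x_1+x_2x_3,\ \ x_2+x_1x_3,\ \ x_3+x_1x_2,\ \ \frac{2x_1^2+2x_2^2+x_3^2}{\sqrt8},\ \ \frac{x_1^2-x_2^2}{2}\Big).$$
Then $k$ is positive-definite, satisfies \eq{john}, and $k(x,x)=O(\|x\|_2^4)$ at infinity, but $k$ is not a network kernel on any neighborhood of the origin.
\end{proposition}

\begin{proof}
Let $A_i=\partial_i\Psi(0)$ and $B_{ij}=\partial_i\partial_j\Psi(0)$. In the canonical basis of $\rb^5$, the non-zero ones are
$$A_1=B_{23}=e_1,\qquad A_2=B_{13}=e_2,\qquad A_3=B_{12}=e_3,$$
$$B_{11}=\sqrt2e_4+e_5,\qquad B_{22}=\sqrt2e_4-e_5,\qquad B_{33}=e_4/\sqrt2.$$
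The product $A_i^\top B_{jl}$ is one if $\{i,j,l\}=\{1,2,3\}$, and zero otherwise. The product $B_{ij}^\top B_{lp}$ vanishes unless the indices are equal in pairs, and $B_{ij}^\top B_{ij}=B_{ii}^\top B_{jj}=1$ for distinct $i,j\leqslant3$. Both tensors are fully symmetric, which gives \eq{john}.

Assume that $k$ has an expansion, with feature map $\tilde\Psi$ in $L_2(\tau)$. By Eqs.~(\ref{eq:ridge}) and (\ref{eq:second}), for each $\varphi$ there are $s,t\in L_2(\tau)$ with $\tilde\Psi[\partial_i\varphi]=w_is$ and $\tilde\Psi[\partial_i\partial_j\varphi]=w_iw_jt$. The inequality between arithmetic and geometric means gives
$$s^2w_1^2+s^2w_2^2+t^2w_1^2w_2^2+t^2w_3^4\geqslant4\,|st\,w_1w_2w_3|.$$
We take expectations. Since inner products do not depend on the feature map, we get
$$\|\Psi[\partial_1\varphi]\|^2+\|\Psi[\partial_2\varphi]\|^2+\|\Psi[\partial_1\partial_2\varphi]\|^2+\|\Psi[\partial_3^2\varphi]\|^2\geqslant4\,\big|\langle\Psi[\partial_3\varphi],\Psi[\partial_1\partial_2\varphi]\rangle\big|.$$
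When $\varphi$ tends to the Dirac mass at the origin, this becomes $7/2\geqslant4$, which is false.
\end{proof}

\subsection{Kernels on convex domains}

By Prop.~\ref{prop:sharp}, \eq{john} is not sufficient on a ball for $d\geqslant3$. What is missing is that a neuron can be integrated any number of times and remains a neuron. The proof below uses an averaging over the sphere which is classical for sum-of-squares hierarchies~\cite{reznick,doherty}.

\begin{proposition}[Characterization on convex domains]
\label{prop:convex}
A kernel $k$ on $\Omega$ is a network kernel if and only if, for every $m\geqslant1$, we have $k=\Delta_x^m\Delta_y^mk_m$ for some positive-definite kernel $k_m$ on $\Omega$ satisfying \eq{john}. Moreover, a kernel which is the limit, in the sense of distributions, of a sequence of network kernels is a network kernel.
\end{proposition}

\begin{proof}
Given an expansion of $k$, with feature map $\Psi$ in $L_2(\tau)$, and a point $x_0\in\Omega$, consider the continuous map
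$$x\mapsto\big(w^\top(x-x_0)\big)^{2m}\int_0^1\frac{(1-t)^{2m-1}}{(2m-1)!}\,\Psi\big(x_0+t(x-x_0)\big)\,dt.$$
By Taylor's formula, it is the feature map obtained by replacing each $\sigma_v$ by a primitive of order $2m$. It defines a network kernel $k_m$, and its Laplacian is $\Psi$. This shows necessity.

For the other two claims, we use an approximate form of Lemma~\ref{lem:dir}. In both cases $k$ is positive-definite. Assume that we have spaces $\cK_m$ with direction operators $M^m_{ij}$, and linear maps $\Psi_m:\cD(\Omega)\to\cK_m$, such that for all $\varphi,\psi$,
\begin{equation}
\label{eq:approx}
\langle\Psi_m[\varphi],\Psi_m[\psi]\rangle\to\langle\Phi[\varphi],\Phi[\psi]\rangle,\qquad\big\|M^m_{ij}\Psi_m[\partial_l\varphi]-M^m_{lj}\Psi_m[\partial_i\varphi]\big\|\to0.
\end{equation}
We equip bounded sequences $(f_m)$, $f_m\in\cK_m$, with the limit of the inner products along a free ultrafilter, and let $\cK$ be the Hilbert space obtained by quotient and completion. The contractions $M^m_{ij}$ induce direction operators on $\cK$. The map $\Phi[\varphi]\mapsto(\Psi_m[\varphi])_m$ extends to an isometry from $\cH$ to $\cK$, whose composition with $\Phi$ satisfies \eq{link}. Thus $k$ is a network kernel.

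For a convergent sequence of network kernels, \eq{approx} is immediate. Now assume that the kernels $k_m$ are given, with canonical feature maps $\Phi_m$. Let $w$ be uniform on $\Sp$ and $\gamma_m=\E[w_1^{4m}]$. We take for $\cK_m$ the square-integrable functions of $w$ with values in the RKHS of $k_m$, for $M_{ij}^m$ the multiplication by $w_iw_j$, and
$$\Psi_m[\varphi](w)=\gamma_m^{-1/2}\,\Phi_m\big[(w^\top\nabla)^{2m}\varphi\big].$$
Since $\E[w_1^{4m+2}]=\frac{4m+1}{4m+d}\gamma_m$, we have the polynomial identities
$$\E\big[(w^\top\xi)^{4m}\big]=\gamma_m\|\xi\|_2^{4m},\qquad\E\Big[(w^\top\xi)^{4m}\sum_{i<l}(w_i\xi_l-w_l\xi_i)^2\Big]=\frac{d-1}{4m+d}\,\gamma_m\|\xi\|_2^{4m+2}.$$
By \eq{exchange} for $k_m$, the first one gives
$$\langle\Psi_m[\varphi],\Psi_m[\psi]\rangle=\langle\Phi_m[\Delta^m\varphi],\Phi_m[\Delta^m\psi]\rangle=\langle\Phi[\varphi],\Phi[\psi]\rangle,$$
and the second one gives
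$$\sum_{i<l}\big\|w_i\Psi_m[\partial_l\varphi]-w_l\Psi_m[\partial_i\varphi]\big\|^2=\frac{d-1}{4m+d}\sum_{i=1}^d\|\Phi[\partial_i\varphi]\|^2.$$
This proves \eq{approx}.
\end{proof}

The last claim shows that \eq{def} contains every continuous limit of kernels of finite networks with continuous activations, even when the weights are trained or the activations change with the width.

\subsection{Corresponding function spaces}

Statistical rates often depend only on the RKHS up to equivalent norms, as for the Sobolev spaces obtained in~\cite{bach}. For this weaker requirement, \eq{john} is replaced by an inequality.

\begin{proposition}[Function spaces of networks]
\label{prop:spaces}
Let $k$ be a bounded positive-definite kernel on $\rb^d$. Its RKHS is equal, as a set, to the RKHS of a network kernel if and only if there exists $C$ such that, for all $m\geqslant1$, all homogeneous polynomials $P$ of degree $2m$, and all $\varphi\in\cD(\rb^d)$,
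\begin{equation}
\label{eq:ineq}
\|\Phi[P(\nabla)\varphi]\|\leqslant C\max_{w\in\Sp}|P(w)|\cdot\|\Phi[\Delta^m\varphi]\|.
\end{equation}
\end{proposition}

\begin{proof}
Two kernels $k$ and $k'$ have the same RKHS if and only if $ck-k'$ and $ck'-k$ are positive-definite for some $c>0$~\cite{aronszajn}. For a network kernel, iterating \eq{second} gives $\Psi[P(\nabla)\varphi]=P(w)\Psi[\Delta^m\varphi]$. Thus \eq{ineq} is necessary.

Conversely, bounded polyharmonic functions are constant. Hence $k_\cP$ is a non-negative constant, and all the spaces $\cH_m$ are equal to $\cH_\infty$, which contains every $\Phi[\partial_i\varphi]$. By \eq{ineq}, $W_P:\Phi[\Delta^m\varphi]\mapsto\Phi[P(\nabla)\varphi]$ defines a bounded operator on $\cH_\infty$. On dense subspaces, we check that $W_PW_Q=W_{PQ}$ and $W_{\|\xi\|_2^2}=I$. By the Stone--Weierstrass theorem, and after complexification, we obtain a bounded algebra homomorphism $h\mapsto W_h$ on even continuous functions on $\Sp$.

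Following Dixmier~\cite{dixmier}, we average $\langle W_hf,W_hg\rangle$ with an invariant mean on the abelian group of such functions with $|h|=1$. This gives an equivalent inner product for which these $W_h$ are unitary. Taking $h=\exp(\mathrm{i}tw_iw_j)$ and differentiating at $t=0$ shows that $W_{ij}=W_{\xi_i\xi_j}$ is self-adjoint. The $W_{ij}$ are thus direction operators on $\cH_\infty$, equipped with the real part $\langle\cdot,\cdot\rangle'$ of this inner product.

For $f\in\cH_\infty$, consider the distribution $\varphi\mapsto\langle f,W_{ij}\Phi[\partial_l\varphi]-W_{lj}\Phi[\partial_i\varphi]\rangle$. It vanishes for $\varphi=\Delta\psi$, so it is a harmonic function. It is also a sum of first derivatives of elements of $\cH$, which are bounded. The mean value property, with smooth radial averages of radius $R$, then bounds each of its values by $O(1/R)$, so it is zero. This is \eq{link} for $\Pi\Phi$. Therefore $\langle\Pi\Phi(x),\Pi\Phi(y)\rangle'+k_\cP$ is a network kernel, and it has the same RKHS as $k$.
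\end{proof}

\section{Link with multivariate splines}

We now prescribe the activation $\sigma(u)=(u_+)^\alpha$, for $\alpha\in\mathbb N$, with the convention $\sigma(0)=1/2$ when $\alpha=0$. Only the distribution of the weights remains free.

\subsection{Kernels modulo polynomials}

As is usual for splines~\cite{duchon,wendland}, polynomials of degree at most $\alpha$ are not penalized. Let $\cM_\alpha$ be the set of finitely supported signed measures on $\Omega$ that annihilate them, and let $k(\lambda,\lambda')=\iint k(x,y)\,d\lambda(x)d\lambda'(y)$. The kernel is \emph{conditionally positive} if $k(\lambda,\lambda)\geqslant0$ for all $\lambda\in\cM_\alpha$. Two kernels are \emph{equal modulo polynomials} if they agree on $\cM_\alpha\times\cM_\alpha$.

Let $\cG$ be the open set of pairs $(w,b)\in\Sp\times\rb$ whose hyperplane $\{w^\top x+b=0\}$ meets $\Omega$. We say that $k$ is a \emph{ReLU$^\alpha$ kernel} if there is a non-negative Radon measure $\mu$ on $\cG$ such that, for all $\lambda,\lambda'\in\cM_\alpha$,
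\begin{equation}
\label{eq:relu}
k(\lambda,\lambda')=\int_\cG\Big(\int\sigma(w^\top x+b)\,d\lambda(x)\Big)\Big(\int\sigma(w^\top y+b)\,d\lambda'(y)\Big)\,d\mu(w,b).
\end{equation}
Neurons outside $\cG$ are polynomials on $\Omega$, and the integrand is bounded with compact support in~$\cG$. Since $\sigma(u)+(-1)^\alpha\sigma(-u)=u^\alpha$, it is also even in $(w,b)$, so we always take $\mu$ even.

\subsection{Powers of the rectified linear unit}

We consider the tensor-valued distribution $T=\nabla_x^{\alpha+1}\nabla_y^{\alpha+1}k$, which has $2\alpha+2$ indices and only depends on $k$ modulo polynomials. The following proposition is shown in Appendix~\ref{app:relu}.

\begin{proposition}[Characterization of ReLU$^\alpha$ kernels]
\label{prop:relu}
A conditionally positive kernel on an open convex set $\Omega\subset\rb^d$ is a ReLU$^\alpha$ kernel if and only if
\begin{equation}
\label{eq:T}
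T\mbox{ is symmetric in all its indices,}\qquad\mbox{and}\qquad\sum_{i=1}^d(x_i-y_i)\,T_{iJ}(x,y)=0
\end{equation}
for all $J\in\{1,\dots,d\}^{2\alpha+1}$. The even measure $\mu$ is then unique.
\end{proposition}

The first condition is the version of \eq{john} modulo polynomials. The second one says that the derivatives of order $\alpha+1$ at $x$ and $y$ are correlated only through neurons whose hyperplane contains both points. Together they imply that $T(x,x+z)$ is homogeneous in $z$. The kernel is then determined by its behavior near the diagonal, where Bochner's theorem can be applied. This is why, unlike in Prop.~\ref{prop:sharp}, bounded domains cause no difficulty.

For $\alpha=0$, the proposition is a differential form of known results on Hilbert's fourth problem~\cite{pogorelov,ambartzumian,alexander}. The cases $\alpha\geqslant1$, which include the ReLU, appear to be new.

\paragraph{Recovering the weights.}
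Differentiating \eq{relu} gives
\begin{equation}
\label{eq:Tmu}
T(x,y)=\alpha!^2\int_\cG w^{\otimes(2\alpha+2)}\,\delta(w^\top x+b)\,\delta(w^\top y+b)\,d\mu(w,b).
\end{equation}
Assume that $d\mu=p(w,b)\,dw\,db$, with $p$ continuous and $dw$ the surface measure. Taking traces, we get $(\nabla_x^\top\nabla_y)^{\alpha+1}k(x,y)=\alpha!^2\int\delta(w^\top(y-x))\,p(w,-w^\top x)\,dw$. For $d=2$ and $x\neq y$, the density at the line through $x$ and $y$ is therefore
$$p(w,b)=\frac{\|x-y\|_2}{2\,\alpha!^2}\,(\nabla_x^\top\nabla_y)^{\alpha+1}k(x,y).$$

\paragraph{Translation invariance.}
If a ReLU$^\alpha$ kernel is a function of $x-y$, then $d\mu=d\pi(w)\,db$ for a finite even measure $\pi$ (see the end of Appendix~\ref{app:relu}). Integrating over $b$ as in~\cite[Prop.~1]{bach} gives, modulo polynomials,
\begin{equation}
\label{eq:stat}
k(x,y)=\frac{(-1)^{\alpha+1}\alpha!^2}{2\,(2\alpha+1)!}\int_{\Sp}|w^\top(x-y)|^{2\alpha+1}\,d\pi(w).
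\end{equation}
Thus, a kernel with both a Fourier and a ReLU$^\alpha$ expansion has to be such an anisotropic spline. If it is a function of $\|x-y\|_2$, then $\pi$ is uniform by uniqueness, and we recover the kernel of~\cite{bach}.

\subsection{Networks that are locally splines}

We can ask for more flexible splines, whose smoothing parameter and metric vary with the location. Let $\mu$ have a continuous positive density $p$. The change of variable $b=-w^\top x+\varepsilon b'$ in \eq{relu} shows that $(u,u')\mapsto\varepsilon^{-2\alpha-1}k(x+\varepsilon u,x+\varepsilon u')$ converges modulo polynomials as $\varepsilon\to0$. The limit is given by \eq{stat}, with $d\pi(w)=p(w,-w^\top x)\,dw$. We say that $k$ is \emph{locally a spline} if, for each $x\in\Omega$, this limit is $(-1)^{\alpha+1}\|A_x(u-u')\|_2^{2\alpha+1}$ for some invertible matrix $A_x$.

\begin{proposition}[Rigidity]
\label{prop:three}
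Let $d\geqslant2$. A ReLU$^\alpha$ kernel with a continuous positive density $p$ is locally a spline if and only if $p=q^{-(d+1+2\alpha)/2}$ for a quadratic form $q$ on $\rb^{d+1}$ which is positive on $\cG$.
\end{proposition}

\begin{proof}
The change of variable $w\mapsto A^\top w/\|A^\top w\|_2$ gives
$$\int_{\Sp}|w^\top Az|^{2\alpha+1}dw=\frac1{|\det A|}\int_{\Sp}|w^\top z|^{2\alpha+1}\,\|A^{-\top}w\|_2^{-(d+1+2\alpha)}dw,$$
and the left-hand side is proportional to $\|Az\|_2^{2\alpha+1}$. Let $q=p^{-2/(d+1+2\alpha)}$, extended as a homogeneous function of degree two to the cone $\Gamma=\{(\xi,-\xi^\top x),\ \xi\neq0,\ x\in\Omega\}$. This cone is open and connected. By the uniqueness in Prop.~\ref{prop:relu}, $k$ is locally a spline if and only if $\xi\mapsto q(\xi,-\xi^\top x)$ is a quadratic form for each $x\in\Omega$. This holds if $q$ is a quadratic form.

Conversely, fix $\theta_0=(\xi,-\xi^\top x_0)\in\Gamma$, with $x_0\in\Omega$, and let $\zeta_0=(\eta,-\eta^\top x_0)$, with $\eta$ not parallel to $\xi$. For all $(\theta,\zeta)$ close to $(\theta_0,\zeta_0)$, the two corresponding hyperplanes meet transversally at a point of $\Omega$. Hence $t\mapsto q(\theta+t\zeta)$ is a polynomial of degree at most two. Thus $(\zeta^\top\nabla)^3q=0$ near $\theta_0$, in the sense of distributions, for an open set of vectors $\zeta$, and all third derivatives of $q$ vanish near~$\theta_0$. Since $\Gamma$ is connected and $q$ is homogeneous, $q$ is a quadratic form.
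\end{proof}

\paragraph{Three geometries.}
Place the origin in $\Omega$. Completing the square gives $q(w,b)=\|B(w+bc)\|_2^2+\kappa b^2$, with $B$ invertible. With $w'=B(w+bc)$ and $x'=B^{-\top}x/(1-c^\top x)$, we have $w^\top x+b=(1-c^\top x)(w'^\top x'+b)$. Up to this projective change of variable near the origin, a factor $(1-c^\top x)^\alpha$ on functions, and rescalings, the only densities are thus
$$p(w,b)=(1+\kappa b^2)^{-(d+1+2\alpha)/2},\qquad\kappa\in\{1,0,-1\}.$$
The case $\kappa=1$ gives the arc-cosine kernels~\cite{cho}, and $\kappa=0$ gives splines. These are the full and partial spherical symmetries of~\cite{bach}. The case $\kappa=-1$ is their hyperbolic analog on the unit ball. For $\alpha=0$, this corresponds to Beltrami's theorem, which states that Riemannian metrics with straight geodesics have constant curvature.

Finally, if all matrices $A_x$ are multiples of the identity, then $p(w,-w^\top x)$ does not depend on $w$. Since any two points lie on a common hyperplane, $p$ is constant. Hence, for $d\geqslant2$, no continuous positive density leads to an isotropic spline with a varying smoothing parameter.

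\section{Conclusion}

We have shown that, in the plane and for kernels on $\rb^d$ of less than quartic growth, one system of linear equations separates the kernels of one-hidden-layer networks from all other positive-definite kernels. A second equation singles out the powers of the ReLU, modulo polynomials. Several questions remain open. We did not determine which kernels can be obtained from a single prescribed non-homogeneous activation, nor which polynomial parts are possible for a ReLU$^\alpha$ network. Moreover, Prop.~\ref{prop:decomp} fixes the contribution of each set of directions, but not the features that produce it. It would be interesting to optimize these features for the leverage scores studied in~\cite{bach}.

\appendix

\section{Proof of Lemma~\ref{lem:dir}}
\label{app:lemma}

For a network kernel, the multiplications by $w_iw_j$ on $L_2(\tau)$ are direction operators, and \eq{link} follows from \eq{ridge}. We now show the converse.

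\paragraph{Directions.}
We replace $\cK$ by the smallest closed subspace which contains $\Psi(\Omega)$ and is invariant under the $M_{ij}$. It is separable. By the spectral theorem for commuting self-adjoint operators, its complexification can be identified with a complex space $L_2(\cV,\tau)$, where $\tau$ is a probability measure and each $M_{ij}$ is the multiplication by a real function $m_{ij}$ (the case $k=0$ is trivial).

By \eq{dir}, for almost all $v$, the symmetric matrix $(m_{ij}(v))$ has unit trace and vanishing $2\times2$ minors. It is thus equal to $w_vw_v^\top$ for a unit vector $w_v$, which we choose measurably by normalizing the first non-zero column. Multiplying \eq{link} by $w_j$ and summing over $j$ gives \eq{ridge}.

\paragraph{Activations.}
Since $\Psi$ is continuous, it has a jointly measurable version $F(v,x)$. For almost all $v$, this version is locally square-integrable in $x$, and $\Psi[\varphi]=\int F(\cdot,x)\varphi(x)\,dx$. We apply \eq{ridge} to a countable dense family of test functions. Outside of a single null set, which we discard, the distributional derivatives of $F(v,\cdot)$ then vanish in all directions orthogonal to $w_v$.

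It remains to obtain \eq{def} at every point, and not only almost everywhere. Let $\Omega_n$ be the open convex set of points with norm less than $n$ and distance more than $1/n$ from the complement of $\Omega$. Let $F_n(v,\cdot)$ be the convolution of $F(v,\cdot)$ with a mollifier of radius less than $1/(2n)$. By uniform continuity, the radius can be chosen so that $\|F_n(\cdot,x)-\Psi(x)\|_{L_2(\tau)}\leqslant2^{-n}$ for all $x\in\Omega_n$.

The function $F_n(v,\cdot)$ is smooth on $\Omega_n$, with a gradient parallel to $w_v$. By convexity, we have $F_n(v,x)=\sigma_{v,n}(w_v^\top x)$ for a function $\sigma_{v,n}$ on the interval $w_v^\top\Omega_n$, which we extend by zero. It is jointly measurable: given a dense sequence $(x_a)$ in $\Omega_n$, $\sigma_{v,n}(u)$ is the value of $F_n(v,\cdot)$ at the first of the points $x_a+(u-w_v^\top x_a)w_v$ that belongs to $\Omega_n$.

Let $\sigma_v(u)$ be the limit of $\sigma_{v,n}(u)$ when it exists, and zero otherwise. For each fixed $x\in\Omega$, the errors $2^{-n}$ are summable, so $\sigma_v(w_v^\top x)=\Psi(x)(v)$ for almost all $v$. Therefore
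$$k(x,y)=\E_v\big[{\rm Re}\,\sigma_v(w_v^\top x)\,{\rm Re}\,\sigma_v(w_v^\top y)+{\rm Im}\,\sigma_v(w_v^\top x)\,{\rm Im}\,\sigma_v(w_v^\top y)\big].$$
Choosing $\sqrt2\,{\rm Re}\,\sigma_v$ or $\sqrt2\,{\rm Im}\,\sigma_v$ with equal probabilities gives \eq{def}.

\section{Proof of Proposition~\ref{prop:relu}}
\label{app:relu}

\subsection{Reduction to \eq{Tmu}}

Let $\cD_\alpha$ be the set of test functions which annihilate polynomials of degree at most $\alpha$. Choose a Lagrange basis $(L_a)$ of these polynomials, with nodes $x_a\in\Omega$, and let $\lambda_x=\delta_x-\sum_aL_a(x)\delta_{x_a}\in\cM_\alpha$. For $\varphi\in\cD_\alpha$, the measure $\int\varphi(x)\lambda_x\,dx$ has density $\varphi$. By integration, conditional positivity and \eq{relu} thus extend from $\cM_\alpha$ to $\cD_\alpha$.

Applying \eq{relu} to derivatives of order $\alpha+1$ of test functions, and using $\sigma^{(\alpha+1)}=\alpha!\,\delta$, we get \eq{Tmu}. This implies \eq{T}, since $w^\top(x-y)=0$ when both points are on the hyperplane.

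Conversely, \eq{Tmu} gives \eq{relu} on the span of these derivatives. This span is dense in $\cD_\alpha$ by the Hahn--Banach theorem, because a distribution on $\Omega$ which annihilates it is a polynomial of degree at most $\alpha$. We then go from $\cD_\alpha$ to $\cM_\alpha$ by convolution with a radial mollifier and dominated convergence (for $\alpha=0$, this uses $\sigma(0)=1/2$).

It is thus enough to show that \eq{T} and conditional positivity imply \eq{Tmu} for a unique even $\mu\geqslant0$. We construct a measure on positions and directions and show that it is constant along hyperplanes, in the spirit of the H-measures of~\cite{tartar}.

\subsection{Homogeneity}

Let $S(x,z)=T(x,x+z)$, which is a distribution on $U=\{(x,z),\ x\in\Omega,\ x+z\in\Omega\}$. Since $T$ is symmetric, any given index can be seen as a derivative in $x$ or as a derivative in $y$. Hence $\partial_{x_l}T_{iJ}$ and $\partial_{y_l}T_{iJ}$ are symmetric in $(i,l)$, and so
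\begin{equation}
\label{eq:curl}
\partial_{z_l}S_{iJ}=\partial_{z_i}S_{lJ},\qquad\partial_{x_l}S_{iJ}=\partial_{x_i}S_{lJ}.
\end{equation}
We differentiate $\sum_iz_iS_{iJ}=0$ with respect to $z_l$ and use the first identity. This gives Euler's equation
$$S+z^\top\nabla_zS=0.$$

Let $G\in\cD(\Omega\times\rb^d)$. By convexity, the set of $t>0$ for which $G(x,z/t)$ is supported in $U$ is an interval starting at zero. On this interval, $t^{1-d}\langle S,G(x,z/t)\rangle$ has zero derivative, by Euler's equation. Taking this constant as the value of $\langle S,G\rangle$ extends $S$ to a distribution on $\Omega\times\rb^d$. The extension is homogeneous of degree $-1$ in $z$, and still satisfies \eq{curl}. For $\chi\in\cD(\Omega)$, we denote by $S^\chi$ the distribution $g\mapsto\langle S,\chi(x)g(z)\rangle$ on $\rb^d$.

\subsection{Positivity}

For $u\in\rb^d$, let $T_u$ and $S_u$ be the contractions of $T$ and $S$ with $u^{\otimes(2\alpha+2)}$. Conditional positivity gives $\langle T_u,\overline{h(x)}h(y)\rangle\geqslant0$ for all complex test functions $h$, since $(u^\top\nabla)^{\alpha+1}h$ annihilates polynomials of degree at most $\alpha$.

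Fix $\chi\geqslant0$ and a complex $g\in\cD(\rb^d)$. For small $\varepsilon$, we take $h=g((\cdot-a)/\varepsilon)$ and integrate against $\chi(a)\,da$. In the variables $(x,z)$, the resulting test function is $\varepsilon^dG_\varepsilon(x,z/\varepsilon)$, where
$$G_\varepsilon(x,z)=\int\chi(x-\varepsilon s)\,\overline{g(s)}\,g(s+z)\,ds.$$
By homogeneity, $\langle S_u,G_\varepsilon\rangle\geqslant0$. Since $G_\varepsilon\to G_0$ in $\cD(\Omega\times\rb^d)$, the distribution $S^\chi_u$ is positive-definite. By the Bochner--Schwartz theorem~\cite{gelfand}, such a distribution is the Fourier transform of a non-negative tempered measure.

Since $S$ is symmetric, its components are real linear combinations of contractions $S_u$. Thus $S^\chi(z)=\int e^{\mathrm{i}\xi^\top z}dN(\xi)$ for a measure $N$ with values in real symmetric tensors. It is even because $S^\chi$ is real. Homogeneity gives $N(tA)=tN(A)$ for bounded Borel sets $A$ and $t>0$, so $N$ has no atom at the origin.

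The first identity in \eq{curl} reads $\xi_lN_{iJ}=\xi_iN_{lJ}$. With $w=\xi/\|\xi\|_2$, it gives $N_{iJ}=w_i\sum_lw_lN_{lJ}$. Doing this for each index, we get $N=w^{\otimes(2\alpha+2)}\nu$ for a scalar measure $\nu$. Since $(w^\top u)^{2\alpha+2}\nu\geqslant0$ for all $u$, averaging over $u\in\Sp$ shows that $\nu\geqslant0$. By homogeneity, $\nu$ is, in polar coordinates, the product of the Lebesgue measure on the radius and an even measure on the sphere. Integrating over the radius, we obtain
\begin{equation}
\label{eq:mchi}
S^\chi(z)=\int_{\Sp}w^{\otimes(2\alpha+2)}\,\delta(w^\top z)\,dm^\chi(w),
\end{equation}
for an even measure $m^\chi\geqslant0$. By Fourier inversion, $m^\chi$ is determined by $S^\chi$.

\subsection{Invariance along hyperplanes}

Every real test function is a difference of two non-negative ones, so $\chi\mapsto m^\chi$ extends to a positive linear map for which \eq{mchi} holds. There is therefore a non-negative Radon measure $m$ on $\Omega\times\Sp$ such that $\int h\,dm^\chi=\int\chi(x)h(w)\,dm(x,w)$ for all continuous $h$.

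Let $w^J$ be the monomial associated with $J\in\{1,\dots,d\}^{2\alpha+1}$. After a Fourier transform in $z$, the second identity in \eq{curl} gives $w^Jw_i\,m^{\partial_l\chi}=w^Jw_l\,m^{\partial_i\chi}$. We multiply by $w^J$ and sum over $J$, to get
$$(w_i\partial_{x_l}-w_l\partial_{x_i})\,m=0.$$
These vector fields span the tangent spaces to the fibers of the submersion $(x,w)\mapsto(w,-w^\top x)$ from $\Omega\times\Sp$ onto $\cG$. The fibers are sections of $\Omega$ by hyperplanes, so they are connected. Hence $m$ is the pull-back of a unique distribution on $\cG$, that is,
$$\int G\,dm=\alpha!^2\Big\langle\mu,\int_\Omega G(x,w)\,\delta(w^\top x+b)\,dx\Big\rangle$$
for all test functions $G$ on $\Omega\times\Sp$. By a partition of unity, every non-negative test function on $\cG$ is the integral along the fibers of a non-negative $G$. Thus $\mu$ is a non-negative Radon measure, and it is even because $m^\chi$ is.

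Inserting this in \eq{mchi} gives
$$S(x,z)=\alpha!^2\int_\cG w^{\otimes(2\alpha+2)}\delta(w^\top x+b)\,\delta(w^\top z)\,d\mu(w,b),$$
whose restriction to $U$ is \eq{Tmu}. Any even measure satisfying \eq{Tmu} leads to the same extension of $S$, and hence to the same $m^\chi$, $m$ and $\mu$. This proves uniqueness.

Finally, if $k$ is a function of $x-y$, then $S$ does not depend on $x$. Thus $m$ is the product of $dx$ and a measure on the sphere, and $d\mu=d\pi(w)\,db$.

\section{Kernels of deep ReLU networks}
\label{app:deep}

With Gaussian weights, no biases and $L$ hidden layers, the kernel is proportional to $\|x\|_2\|y\|_2f_L(\rho)$, where $\rho$ is the cosine of the angle between $x$ and $y$, and $f_L$ is the $L$-th iterate of the function~\cite{cho}
$$f_1(\rho)=\frac1\pi\Big[\sqrt{1-\rho^2}+(\pi-\arccos\rho)\,\rho\Big].$$
Let $d\geqslant2$. For a kernel $\|x\|_2\|y\|_2f(\rho)$ and non-parallel $x,y$, \eq{wave} shows that \eq{john} is equivalent to
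$$(1-\rho^2)f''+\rho f'-f=0.$$
The solutions are $Af_1(\rho)+B\rho$. If $f_L$ is a solution on an interval, then it is one on $(-1,1)$, by analyticity.

Since $f_1(1)=f_1'(1)=1$ and $f_1''(\rho)=1/(\pi\sqrt{1-\rho^2})$, the chain rule gives $f_L''/f_1''\to L$ as $\rho\to1$. Hence $A=L$, and $B=1-L$ because $f_L(1)=1$. This gives $f_L(-1)=L-1$. Since $f_L$ is strictly increasing, we have $f_L(-1)<1$, which forces $L=1$.

\end{document}
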